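# Near-Optimality of Gridding among Constant-Factor LMI Tests for Positivity of Tensor-Product Polynomials over a Hyper-Rectangle

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how large a Linear Matrix Inequality (LMI) must be to certify positivity over a hyper-rectangle for polynomials of degree at most $d\ge2$ in each of $k$ indeterminates. The LMI is affine in the polynomial and may contain any number of slack variables. It must accept $\kappa+q$ whenever $|q|\le1$ on the hyper-rectangle. For $2\le\kappa\le e^k$ and $\mu=d\sqrt{k/\ln\kappa}$, the minimal size is proved to lie between $(c\mu/\ln^8\mu)^k$ and $(5\mu)^k$, where $c>0$ is an absolute constant. The upper bound comes from a Chebyshev grid, and Sato's Parameter-Dependent Slack Variable (PDSV) test matches it up to a logarithmic factor per indeterminate. For fixed $d\ge2$ and $\kappa>1$, the minimal size is therefore $k^{(1/2+o(1))k}$, which exceeds every polynomial in the number of coefficients.

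## I. INTRODUCTION

Many problems of robust and gain-scheduled control require a polynomial to be positive over a hyper-rectangle. If the polynomial is multi-affine, a check at the $2^k$ vertices is exact, and it uses as many inequalities as there are coefficients. However, the product of two multi-affine factors, such as a plant matrix and a Lyapunov matrix, already has degree two in each indeterminate. The classical remedy is gridding. The Sum-Of-Squares (SOS) approach [2], [3], [4] and the slack variable approach [5] replace the grid by LMIs with auxiliary variables. In particular, Sato [1] proposed a PDSV test which again needs only $2^k$ vertices, is no more conservative than the corresponding SOS test, and is asymptotically exact.

The polynomials in [1] have bounded degree $d$ in each indeterminate, so they have $N=(d+1)^k$ coefficients. At any fixed order, the size of the PDSV test is polynomial in $N$. Asymptotic exactness does not say how the order must grow with $k$. It thus leaves open whether this test, or any other LMI, combines polynomial size with bounded conservatism, and whether auxiliary variables give an essential saving over gridding.

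Two lines of work bear on these questions. The first studies the SOS hierarchy as its order $m$ grows [7], [8], [9]. The optimal rate $m^{-4}$ on the hypercube was recently announced in [10], with constants depending on $k$ and the degree. The second treats arbitrary LMIs. Scheiderer [11] showed that exact tests do not exist in general. Lee, Raghavendra and Steurer [12], Kothari and Lin [13], and Pelleriti and Pokutta [14] proved lower bounds for approximate tests on $\{-1,1\}^k$, reaching $\exp(\Omega(k))$ in [14]. Functions on $\{-1,1\}^k$ are multi-affine, so these bounds cannot exceed $2^k\le N$. To our knowledge, no lower bound superpolynomial in $N$ was known at constant conservatism.

This paper answers both questions in the worst case for every $d\ge2$. With $\kappa$ and $\mu$ as in the abstract, the results are as follows. First, the PDSV test achieves conservatism $\kappa$ at order $O(\mu\ln\mu)$. Second, every LMI test with this conservatism has size at least $(c\mu/\ln^8\mu)^k$, while a grid needs only $O(\mu)$ points per axis. Third, for fixed $d$, tests of size polynomial in $N$ have conservatism exponential in $k$.

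The first result adapts the polynomial kernel method [7], [8], [9], [17]. The lower bound starts from the factorization theorem of [15] and, like [12], uses a separating functional. The functional is a truncated likelihood ratio, an idea from [16] which is also related to the truncated kernel in [14]. The decomposition of a smoothed matrix function into squares is due to Kothari and Lin [13]. We add two ingredients. One is an estimate of the functional which compares the first power of the LMI size with a correlation moment, as the sharp exponent requires. The other is a map of degree two in each indeterminate which attains its maximal norm on a sphere of codimension two.

In what follows, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, $\otimes$ is the Kronecker product, and $\mathbb E$ is expectation. The set of real symmetric $r\times r$ matrices is $\mathcal S^r$, and $T_l$ is the Chebyshev polynomial of degree $l$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

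## II. PRELIMINARIES

This section defines the problem and recalls the two tests which serve as benchmarks.

### A. Problem Definition

After scaling, the hyper-rectangle is $\Omega=[-1,1]^k$. Let $\mathcal P_{k,d}$ be the space of real polynomials of degree at most $d$ in each of $\theta_1,\dots,\theta_k$, with the norm $\|q\|=\max_\Omega|q|$.

*Definition 1:* An *LMI test of size $r$* is an affine map $\mathcal L:\mathcal P_{k,d}\times\mathbb R^n\to\mathcal S^r$, with $n$ arbitrary, such that $\mathcal L(f,y)\succeq0$ implies $f\ge0$ on $\Omega$. The test *accepts* $f$ if $\mathcal L(f,y)\succeq0$ for some $y$. It *achieves conservatism $\kappa$* if it accepts $\kappa+q$ for every $q\in\mathcal P_{k,d}$ with $\|q\|\le1$.

For instance, conservatism $2$ only asks that all $f\in\mathcal P_{k,d}$ with $1\le f\le3$ on $\Omega$ be accepted.

*Remark 1:* Several LMIs count as one block-diagonal LMI. Linear equations in $(f,y)$ may be added at no cost, and all results below remain valid. A feasible strict LMI can be replaced by its non-strict version, whose feasible set is the closure. Procedures which choose the LMI after inspecting $f$, such as adaptive subdivision, are not covered.

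*Problem 1:* Find the least size $R(k,d,\kappa)$ of an LMI test achieving conservatism $\kappa$.

Throughout, $d\ge2$, $1<\kappa\le e^k$, and
$$\mu=d\sqrt{k/\ln\kappa}\ \ge\ d. \tag{1}$$

### B. Grid Test

*Lemma 1:* Let $X$ be the set of zeros of $T_m$, where $m=\lceil2\mu\rceil$. Then
$$\|q\|\le\kappa\max_{X^k}|q|\qquad(q\in\mathcal P_{k,d}). \tag{2}$$
The inequalities $\kappa|f(\theta)-y|\le y$ $(\theta\in X^k)$, with a scalar variable $y$, form a test of size $2m^k\le(5\mu)^k$ which achieves conservatism $\kappa$.

*Proof:* The Ehlich–Zeller inequality [6] states that $\|q\|\le\sec(\pi d/2m)\max_X|q|$ for $q\in\mathcal P_{1,d}$ and $m>d$. Apply it in each indeterminate. Since $\sec t\le e^{t^2}$ on $[0,\pi/4]$, this gives (2). Hence the stated inequalities imply $\|f-y\|\le y$, and so $f\ge0$. For $f=\kappa+q$ with $\|q\|\le1$, take $y=\kappa$. ■

### C. PDSV Test

For $m\ge\max(2,d/2)$, let $\check\theta=\bigotimes_{i}[1\ \theta_i\ \cdots\ \theta_i^m]^T$ and write $f=\check\theta^T\hat f\check\theta$, with $\hat f$ symmetric and linear in $f$. The PDSV condition of order $m$ [1, Theorem 1] has the form
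$$\hat f+\sum_{i=1}^k\big(\Psi_i(\theta_i)M_i(\theta)+M_i(\theta)^T\Psi_i(\theta_i)^T\big)\succeq\operatorname{diag}(\varepsilon,0,\dots,0). \tag{3}$$
Here the $\Psi_i$ are fixed affine matrices with $\check\theta^T\Psi_i=0$. The slack variables $M_i$ are structured so that (3) is affine in $\theta_1^2,\dots,\theta_k^2$. Thus (3) amounts to $2^k$ LMIs, and with $\varepsilon=0$ it is an LMI test of size $2^k(m+1)^k$. Only the following property is needed.

*Lemma 2 (Remark 4 and Theorem 2 in [1]):* Suppose that $f-\varepsilon=s_0+\sum_i(1-\theta_i^2)s_i$, where $\varepsilon>0$ and $s_0,\dots,s_k\in\mathcal P_{k,m}$ are SOS. Then (3) is feasible at order $m$.

## III. MAIN RESULTS

The answer to Problem 1 is as follows.

*Theorem 1:* There are absolute constants $c,C>0$ such that the following hold for all $k\ge1$, $d\ge2$ and $1<\kappa\le e^k$.

(i) The PDSV test achieves conservatism $\kappa$ at every order $m\ge C\mu\ln\mu$.

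(ii) If $\kappa\ge2$, then
$$\Big(\frac{c\,\mu}{\ln^8\mu}\Big)^k\le R(k,d,\kappa)\le(5\mu)^k. \tag{4}$$

The upper bound in (4) is Lemma 1. We first prove (i). Next, we derive a lower bound for LMIs which accept most Gaussian vectors. Finally, we construct random polynomials to which this bound applies, and deduce (ii).

### A. Conservatism of the PDSV Test

*Lemma 3:* Let $n\ge4d$ be an integer. There are finitely many squares of real polynomials $p_\nu(x)$, of degree at most $Cn\ln n$, and linear functionals $\alpha_\nu$ of norm at most one on $\mathcal P_{1,d}$, such that
$$q=\sum_\nu\alpha_\nu(q)p_\nu\quad(q\in\mathcal P_{1,d}),\qquad \sum_\nu p_\nu\le1+\frac{8d^2}{n^2}\ \text{ on }[-1,1].$$

*Proof:* Let $u(t)=n^{-1/2}\sum_{|l|<n}\cos(\pi l/2n)\cos lt$. Over $[-\pi,\pi]$, the mean of $u^2$ is $1$ and the mean of $u^2\cos t$ is $\cos(\pi/2n)$. Since $t^2\le\frac{\pi^2}{2}(1-\cos t)$, the mean of $t^2u^2$ is at most $8/n^2$.

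A trigonometric polynomial $V$ of degree at most $d$ satisfies Bernstein's inequality $\|V''\|_\infty\le d^2\|V\|_\infty$. As $u^2$ is even, the normalized convolution satisfies
$$\|V-u^2*V\|_\infty\le4d^2n^{-2}\|V\|_\infty .$$
Convolution with $u^2$ is therefore invertible on these trigonometric polynomials.

Put $a=\cosh(1/n)$. Chebyshev's growth inequality gives $|q|\le\cosh(d/n)\|q\|$ on $[-a,a]$. Hence $q(a\cos t)=(u^2*V_q)(t)$, where $V_q$ has degree at most $d$, is linear in $q$, and satisfies
$$\|V_q\|_\infty\le\frac{\cosh(d/n)}{1-4d^2/n^2}\|q\|\le\gamma\|q\|,\qquad\gamma=1+\frac{7d^2}{n^2}.$$
The quadrature with the $3n$ nodes $t_\nu=2\pi\nu/3n$ is exact for this convolution. With $\alpha_\nu(q)=V_q(t_\nu)/\gamma$ and $x=a\cos t$, $0\le t\le\pi$, we obtain
$$q(x)=\sum_\nu\alpha_\nu(q)\tilde p_\nu(x),\qquad \tilde p_\nu(x)=\frac{\gamma}{3n}u(t-t_\nu)^2,\qquad\sum_\nu\tilde p_\nu=\gamma .$$

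We next replace $\tilde p_\nu$ by the square of a polynomial. Write
$$u(t-t_\nu)=v_\nu(x)+\sqrt{1-x^2/a^2}\,w_\nu(x)$$
with polynomials $v_\nu,w_\nu$ of degree at most $n$. We have $|u|\le2\sqrt n$, and $|w_\nu|\le2n^{3/2}$ on $[-1,1]$. The square root is analytic and bounded by $\sqrt2$ inside the Bernstein ellipse with parameter $e^{1/n}$. Its approximation error at degree $M$ is thus at most $3ne^{-M/n}$ [18, Theorem 8.2]. Choose a polynomial approximant $\omega$ of degree at most $Cn\ln n$ with error at most $n^{-7}$, and put $p_\nu=\frac{\gamma}{3n}(v_\nu+\omega w_\nu)^2$. Then
$$\sum_\nu|p_\nu-\tilde p_\nu|\le15n^{-5}\le n^{-3}\quad\text{on }[-1,1].$$

It remains to restore exactness. For $0\le l\le d$, the polynomial $\rho_l=n^3\big(T_l-\sum_\nu\alpha_\nu(T_l)p_\nu\big)$ satisfies $\|\rho_l\|\le1$. If $q=\sum_lq_lT_l$, then $|q_l|\le2\|q\|$ and
$$q-\sum_\nu\alpha_\nu(q)p_\nu=\sum_{l=0}^d\Big(\frac{q_l}{2}\frac{(1+\rho_l)^2}{2n^3}-\frac{q_l}{2}\frac{(1-\rho_l)^2}{2n^3}\Big).$$
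Add the squares $(1\pm\rho_l)^2/2n^3$ to the family, with the functionals $\pm q_l/2$. The sum of all squares is then at most $\gamma+(2d+3)n^{-3}\le1+8d^2/n^2$. ■

*Proof of Theorem 1 (i):* Take $n=\lceil4\mu\rceil$ in Lemma 3, and put $s=\sum_\nu p_\nu$ and $S=1+8d^2/n^2$. By (1), $S^k\le\sqrt\kappa$.

Let $q\in\mathcal P_{k,d}$ with $\|q\|\le1$. Applying the functionals one indeterminate at a time gives
$$q=\sum_{\nu_1,\dots,\nu_k}a_{\nu_1\cdots\nu_k}\prod_ip_{\nu_i}(\theta_i),\qquad|a_{\nu_1\cdots\nu_k}|\le1 .$$
Telescoping $S^k-\prod_is(\theta_i)$, we get
$$S^k+q=\sum_{\nu_1,\dots,\nu_k}(1+a_{\nu_1\cdots\nu_k})\prod_ip_{\nu_i}(\theta_i)+\sum_{i=1}^kS^{k-i}\big(S-s(\theta_i)\big)\prod_{l<i}s(\theta_l).$$
The first sum is SOS. By the Markov–Lukács theorem, $S-s(x)=\sigma_0(x)+(1-x^2)\sigma_1(x)$ with SOS polynomials of degree at most $\deg s\le C\mu\ln\mu$. Lemma 2 therefore applies to $f=\kappa+q$ with $\varepsilon=\kappa-S^k>0$. ■

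### B. A Lower Bound for Arbitrary LMIs

For a random unit vector $\phi\in\mathbb R^n$ and an integer $j\ge1$, define
$$\Lambda_j(\phi)=\sup_v\ \mathbb E\,|v^T\phi|^j,$$
where $v$ ranges over the values of $\phi$. This quantity is multiplicative under Kronecker products of independent vectors. Moreover, every tensor $W$ of order $p\ge j$ satisfies
$$\mathbb E\langle W,\phi^{\otimes p}\rangle^2\le\Lambda_j(\phi)\,|W|^2. \tag{5}$$
Indeed, the squared norm of the map $W\mapsto\langle W,\phi^{\otimes p}\rangle\in L^2$ is the norm of the integral operator with kernel $(v^Tv')^p$. The Schur test bounds this norm by $\Lambda_j(\phi)$.

*Theorem 2:* Let $\lambda\ge2$, and let $\mathcal K\subset\mathbb R^n$ be a projection of the feasible set of an LMI of size $r$, with linear equations allowed. Suppose that

(a) $\lambda+g^Tv\ge0$ for every $g\in\mathcal K$ and every value $v$ of $\phi$;

(b) the complement of $\mathcal K$ has standard Gaussian measure at most $(4\lambda)^{-8j}$.

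Then, with $L=\lceil\ln(r+1)+3j\ln(6\lambda)\rceil$,
$$(r+1)\,\Lambda_j(\phi)\ \ge\ 10^{-5}L^{-2}\,(18\lambda^2L)^{-(2j-1)}. \tag{6}$$

*Proof:* Put $\bar r=r+1$ and $\Lambda=\Lambda_j(\phi)$. In expectations, $g$ is a standard Gaussian vector independent of $\phi$.

*Step 1: Factorization.* We recall the argument of [15]. Write the LMI as $\mathcal L(z)\succeq0$, and take $z_0$ in the relative interior of its feasible set. The kernel of $\mathcal L(z_0)$ is annihilated by $\mathcal L(z)$ throughout the affine hull of this set. Restrict $z$ to that hull and compress $\mathcal L$ to the range of $\mathcal L(z_0)$. The feasible set is unchanged, and the LMI is now strictly feasible.

By (a) and semidefinite programming duality, there are matrices $A(v)\succeq0$ such that
$$\lambda+g^Tv=\operatorname{tr}\big(A(v)\operatorname{diag}(\mathcal L(z),1)\big)$$
whenever $z$ projects to $g$. Evaluation at $z_0$ shows that $A(v)$ is bounded. Choose a feasible $z$ over each $g\in\mathcal K$ and set $Z(g)=\operatorname{diag}(\mathcal L(z),1)$. Both $A$ and $Z$ can be chosen semialgebraic, hence measurable. After restriction to the range of $\mathbb EA(\phi)$ and a congruence, we may assume $\mathbb EA(\phi)=I$, of order at most $\bar r$.

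Let $G=\mathcal K\cap(-\mathcal K)$. For $g\in G$ we have $\operatorname{tr}Z(g)=\lambda+g^T\mathbb E\phi\le2\lambda$. Put $Q=Z/2\lambda$ on $G$ and $Q=0$ elsewhere. Let $\chi$ be the indicator of the event $\operatorname{tr}A(\phi)\le2\bar r$, so that $\mathbb E\chi\ge1/2$ by Markov's inequality. Replace $A$ by $\chi A$. Then, almost surely,
$$\mathbb EA\preceq I,\quad A\preceq2\bar rI,\quad\operatorname{tr}Q\le1,\quad\operatorname{tr}(AQ)=\chi\,1_G(g)\frac{\lambda+g^T\phi}{2\lambda}. \tag{7}$$

*Step 2: A functional which is negative on $Q$.* Let $H_p$ be the monic Hermite polynomials for the standard normal law. For $\beta\ge0$ and a bounded matrix function $P$, define
$$D_\beta(s)=\sum_{p<2j}\frac{(-\beta)^p}{p!}H_p(s),\qquad F_\beta(P)=\mathbb E\big[D_\beta(g^T\phi)\operatorname{tr}(A(\phi)P(g))\big].$$
Given $\phi$, the variable $s=g^T\phi$ is standard normal. Orthogonality gives $\mathbb ED_\beta(s)=1$ and $\mathbb E[sD_\beta(s)]=-\beta$, as well as
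$$\|D_\beta\|_{L^2}\le\sqrt e\,\beta^{2j-1}\qquad(\beta\ge1). \tag{8}$$

Without the factor $1_G$ in (7), $F_{2\lambda}(Q)$ would equal $-\mathbb E\chi/2\le-1/4$. The $L^4$ norm of $(\lambda+s)/2\lambda$ is at most one. By Hölder's inequality and (b), the factor $1_G$ changes the value by at most
$$\sqrt e\,(2\lambda)^{2j-1}\,2^{1/4}(4\lambda)^{-2j}<1/8 .$$

Let $(U_tP)(g)=\mathbb E_{g'}P\big(e^{-t}g+\sqrt{1-e^{-2t}}\,g'\big)$, with $g'$ standard Gaussian, be the Ornstein–Uhlenbeck semigroup. It is self-adjoint and multiplies the Hermite component of degree $p$ by $e^{-pt}$. Hence
$$F_\beta(U_tP)=F_{e^{-t}\beta}(P),\qquad F_{2e\lambda}(U_1Q)=F_{2\lambda}(Q)\le-\tfrac18. \tag{9}$$

*Step 3: The functional is almost nonnegative on smoothed squares.* Let $X$ be a bounded symmetric matrix function with $\mathbb E\|X\|_F^2\le1$. Put $B=U_{1/L}X$ and $\zeta=\lambda\sqrt{18L}$. We claim that
$$F_\beta(B^2)\ge-13\,\zeta^{2j-1}\sqrt{2\bar r\Lambda}\qquad(0\le\beta\le6\lambda). \tag{10}$$

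The function $B$ is smooth with bounded derivatives. Gaussian integration by parts turns multiplication by $H_p(g^T\phi)$ into the directional derivative $\partial_\phi^p$. Apply this and the Leibniz rule to $\operatorname{tr}(AB^2)=\|A^{1/2}B\|_F^2$. The result is
$$F_\beta(B^2)=\sum_{p+p'<2j}\mathbb E\operatorname{tr}(Y_p^TY_{p'}),\qquad Y_p=\frac{(-\beta)^p}{p!}A^{1/2}\partial_\phi^pB. \tag{11}$$
The terms with $p,p'<j$ sum to $\mathbb E\|\sum_{p<j}Y_p\|_F^2\ge0$.

To bound the other terms, let $X_w$ be the Hermite component of $X$ of degree $w$. Summing over ordered $p$-tuples $J$ of coordinates, we have
$$\sum_J\mathbb E\|\partial_JB\|_F^2=\sum_{w\ge p}\frac{w!}{(w-p)!}e^{-2w/L}\,\mathbb E\|X_w\|_F^2\le p!\,(L/2)^p, \tag{12}$$
because $(2w/L)^p/p!\le e^{2w/L}$.

Since $|\phi|=1$, the Cauchy–Schwarz inequality gives $\|A^{1/2}\partial_\phi^pB\|_F^2\le\sum_J\|A^{1/2}\partial_JB\|_F^2$. Together with $\mathbb EA\preceq I$ and (12), this yields
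$$\mathbb E\|Y_p\|_F^2\le\zeta^{2p}/p!\qquad(p\ge0).$$
For $p\ge j$, we may instead use $A\preceq2\bar rI$ and apply (5) to the $p$-th derivative of each entry of $B$. This yields
$$\mathbb E\|Y_p\|_F^2\le2\bar r\Lambda\,\zeta^{2p}/p!\qquad(p\ge j).$$
Every remaining term of (11) has $p\ge j$ or $p'\ge j$. Its modulus is therefore at most $\zeta^{2j-1}\sqrt{2\bar r\Lambda/(p!\,p'!)}$. Since $\big(\sum_p(p!)^{-1/2}\big)^2<13$, the claim (10) follows.

*Step 4: Decomposition into smoothed squares.* Following [13, Section 1.2], define
$$Q_0=Q,\qquad B_l=U_{1/L}\big(Q_l^{1/2}\big),\qquad Q_{l+1}=U_{1/L}Q_l-B_l^2 .$$
For fixed $g$, we have $Q_{l+1}(g)=\mathbb E(V-\mathbb EV)^2$, where $V$ is the value of $Q_l^{1/2}$ at the random point defining $U_{1/L}$. If $0\preceq Q_l\preceq4^{-l}I$, then
$$0\preceq Q_{l+1}\preceq\mathbb E(V-2^{-l-1}I)^2\preceq4^{-l-1}I .$$
Thus $0\preceq Q_l\preceq4^{-l}I$ for all $l$. Also $\mathbb E\operatorname{tr}Q_l\le\mathbb E\operatorname{tr}Q\le1$, so (10) applies to each $B_l$. The semigroup property gives
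$$U_1Q=\sum_{l=0}^{L-1}U_{1-(l+1)/L}(B_l^2)+Q_L .$$
By (8) and the choice of $L$,
$$|F_{2e\lambda}(Q_L)|\le4^{-L}\bar r\sqrt e\,(6\lambda)^{2j-1}\le\tfrac1{16}.$$
Combining this with (9) and (10), we obtain $1/16\le13L\zeta^{2j-1}\sqrt{2\bar r\Lambda}$. Squaring gives (6). ■

### C. Polynomial Maps into the Unit Ball

Theorem 2 will be applied to random polynomials $g^T\psi(\theta)$. The vector $\psi$ must have norm at most one on $\Omega$, and it must point in many directions on a set where its norm is nearly one. A nonconstant polynomial vector cannot have constant norm on an open set. The next lemma shows that giving up two dimensions is enough, even for $d=2$.

*Lemma 4:* Let $\ell\ge3$ and $\Sigma=\{x\in\mathbb R^\ell:\sum_ix_i=0,\ |x|=1\}$. There is a vector $\psi$ with entries in $\mathcal P_{\ell,2}$ such that $|\psi|\le1$ on $[-1,1]^\ell$ and $|\psi|=1$ on $\Sigma$. For $x$ uniform on $\Sigma$ and all $j\ge1$,
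$$\Lambda_j(\psi(x))\le(10\ell^3/j)^{(\ell-2)/2}.$$

*Proof:* The polynomials $u=\sum_ix_i$ and $v=1+2\sum_{i<l}x_ix_l$ are multi-affine, and $|x|^2=1+u^2-v$. Their common zero set is $\Sigma$. Define
$$W=u^2+\frac{v^2}{\ell^2},\qquad P=u^2-v+W,\qquad\psi=\frac1{\sqrt{2\ell^2+1}}\begin{bmatrix}x\\ \sqrt2\,\ell\,\big(1-P/(4\ell^2)\big)\end{bmatrix}.$$
All entries lie in $\mathcal P_{\ell,2}$, and
$$(2\ell^2+1)(1-|\psi|^2)=W-\frac{P^2}{8\ell^2}.$$
On the cube, $|u|\le\ell$ and $|v|\le\ell^2$. Hence $|P|\le2\ell(|u|+|v|/\ell)$, and so $P^2\le8\ell^2W$. This proves $|\psi|\le1$. On $\Sigma$ we have $P=W=0$, so $|\psi|=1$.

If $x,x'\in\Sigma$ form an angle $t\in[0,\pi]$, then
$$0\le\psi(x)^T\psi(x')=1-\frac{1-\cos t}{2\ell^2+1}\le e^{-bt^2},\qquad b=\frac{2}{\pi^2(2\ell^2+1)}.$$
The sphere $\Sigma$ has dimension $D=\ell-2$. For fixed $x'$, the density of $t$ is $\sin^{D-1}t/\int_0^\pi\sin^{D-1}$. It is at most $Dt^{D-1}$, since $\sin t\ge2t/\pi$ on $[0,\pi/2]$. Therefore
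$$\Lambda_j\le\int_0^\infty Dt^{D-1}e^{-jbt^2}dt=\frac{\Gamma(D/2+1)}{(jb)^{D/2}}\le\Big(\frac{D}{jb}\Big)^{D/2}\le\Big(\frac{10\ell^3}{j}\Big)^{D/2}.\qquad■$$

For large $d$, a univariate construction supplies the dependence on the degree.

*Lemma 5:* Let $d\ge12$. There is a vector $\psi$ with entries in $\mathcal P_{1,d}$ such that $1-2^{1-d}\le|\psi|\le1$ on $[-1,1]$. For $x$ uniform on $[-1,1]$ and all $j\ge1$,
$$\Lambda_j\big(\psi(x)/|\psi(x)|\big)\le\frac{120}{d\sqrt j}+4j\,2^{-d}.$$

*Proof:* Put $n=\lfloor d/6\rfloor\ge2$, and regard $\xi(x)=n^{-1}\big(e^{\mathrm i(l-l')x}\big)_{l,l'=1}^n$ as a real unit vector. With $t=x-x'$,
$$\xi(x)^T\xi(x')=K(t)=\frac1{n^2}\sum_{l,l'}\cos\big((l-l')t\big)=\frac{\sin^2(nt/2)}{n^2\sin^2(t/2)}.$$
For $|t|\le\pi/n$, the sum and the inequality $1-\cos s\ge2s^2/\pi^2$ give $K\le1-n^2t^2/40$. For $\pi/n\le|t|\le2$, the quotient gives $K\le6/(nt)^2$. In both cases $K\le(1+n^2t^2/40)^{-1}$. Hence, for fixed $x'$,
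$$\mathbb EK^j\le\frac12\int_{\mathbb R}\frac{dt}{1+jn^2t^2/40}\le\frac{10}{n\sqrt j}\le\frac{120}{d\sqrt j}.$$

Let $\tilde\xi$ be the Taylor polynomial of $\xi$ of degree $d$ at zero. On $[-1,1]$ we have $|\tilde\xi-\xi|\le n^{d+1}/(d+1)!\le2^{-d}$. The vector $\psi=\tilde\xi/(1+2^{-d})$ satisfies the stated norm bounds, and $\psi/|\psi|$ is within $2^{1-d}$ of $\xi$. Inner products thus change by at most $4\cdot2^{-d}$, and their absolute $j$-th powers by at most $4j2^{-d}$. ■

### D. Near-Optimality of the Grid and PDSV Tests

*Proof of Theorem 1 (ii):* Put $h=\ln\mu$. Every test has size at least one, so by decreasing $c$ we may assume that $h$ exceeds any given absolute constant. Consider a test of size $r$ which achieves conservatism $\kappa$. We may also assume $r\le\mu^k$.

*Step 1: Choice of $j$.* Define
$$w=\ln(\kappa kh),\qquad j=\lceil k/w\rceil .$$
Since $\kappa\le e^k$, we have $w\le2k+h$. By (1), $\ln k\le2h+\ln\kappa$, and so $\kappa\ge2$ gives $\ln\kappa\le w\le7h\ln\kappa$. Consequently,
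$$(j-1)w\le k,\qquad jw\le4kh,\qquad j\le\mu^2,\qquad d\sqrt j\ge\frac{\mu}{\sqrt{7h}}. \tag{13}$$

*Step 2: Choice of $\phi$.* We construct a vector $\psi$ with entries in $\mathcal P_{k,d}$ and a random point $\theta\in\Omega$ such that, with $\phi=\psi(\theta)/|\psi(\theta)|$,
$$\max_\Omega|\psi|\le1,\qquad|\psi(\theta)|\ge1/\kappa,\qquad\Lambda_j(\phi)\le(Ch^3/\mu)^k. \tag{14}$$

Suppose first that $d>8h$, so that $2^{-d}\le\mu^{-5}$. Take the Kronecker product of $k$ copies of the vector in Lemma 5, with $\theta$ uniform on $\Omega$. Then
$$|\psi(\theta)|\ge(1-2\mu^{-5})^k\ge e^{-k/\mu^2}\ge1/\kappa .$$
By (13) and $d\le\mu$, we have $4j2^{-d}\le1/(d\sqrt j)$. Hence $\Lambda_j(\phi)\le(121\sqrt{7h}/\mu)^k$, which gives (14).

Suppose next that $d\le8h$. Then $k\ge\mu^2\ln2/(8h)^2\ge h^2$. Put $\ell=\lceil h\rceil$ and choose $b=\lfloor k/\ell\rfloor$ disjoint blocks of $\ell$ indeterminates. Take the Kronecker product over the blocks of the vector in Lemma 4. Let the blocks of $\theta$ be independent and uniform on $\Sigma$, and set the other coordinates to zero. Then $|\psi(\theta)|=1$. By (13),
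$$\sqrt{j/(10\ell^3)}\ge Y:=\frac{\mu}{200h^3},\qquad 1\le Y\le e^h .$$
Since $k-b(\ell-2)\le\ell+2k/\ell\le4k/h$, we get
$$\Lambda_j(\phi)\le Y^{-b(\ell-2)}\le e^{4k}Y^{-k}.$$
This again gives (14).

*Step 3: Application of Theorem 2.* Define
$$\mathcal K=\Big\{g:\ \text{the test accepts }\kappa+\frac{g^T\psi}{\kappa kh}\Big\},\qquad\lambda=\kappa^3kh .$$
This set is a projection of the feasible set of an LMI of size $r$. Accepted polynomials are nonnegative on $\Omega$, so (14) gives condition (a).

If $|g^T\psi|\le kh$ at all points of the grid in Lemma 1, then $g\in\mathcal K$ by (2). At each grid point, $g^T\psi$ is centered Gaussian with variance at most one. Note also that $\ln(6\lambda)\le4w$. A union bound and (13) give, for large $h$,
$$\Pr(g\notin\mathcal K)\le(5\mu)^ke^{-k^2h^2/2}\le e^{-128kh}\le(4\lambda)^{-8j}.$$
This is condition (b).

From $r\le\mu^k$ and (13) we get $L\le50kh$. Therefore $18\lambda^2L\le900\kappa^6(kh)^3\le e^{7w}$, and $(18\lambda^2L)^{2j-2}\le e^{14k}$. Using $\kappa\le e^k$ once more,
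$$10^5L^2(18\lambda^2L)^{2j-1}\le C\kappa^6(kh)^5e^{14k}\le C^kh^5 .$$
Now (6) and (14) give $2r\ge r+1\ge h^{-5}(c\mu/h^3)^k$, which implies (4). ■

For fixed degree, Theorem 1 takes the following form.

*Corollary 1:* Fix $d\ge2$ and let $N=(d+1)^k$.

(i) For every fixed $\kappa>1$, as $k\to\infty$,
$$R(k,d,\kappa)=k^{(1/2+o(1))k}=N^{\Theta(\ln\ln N)}.$$
Both the grid test and the PDSV test achieve conservatism $\kappa$ with size $k^{(1/2+o(1))k}$.

(ii) For every $a>0$ there is $\epsilon>0$ such that, for all large $k$, no LMI test of size at most $N^a$ achieves conservatism $e^{\epsilon k}$. Conversely, for every $0<\epsilon\le1$, the PDSV test achieves conservatism $e^{\epsilon k}$ at an order independent of $k$.

*Proof:* Part (i) follows from Lemma 1 and Theorem 1. For $\kappa<2$, the lower bound is obtained by applying (4) to the test $\mathcal L(\kappa f/2,y)$, which achieves conservatism $2$.

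In (ii), $\kappa=e^{\epsilon k}$ gives $\mu=d/\sqrt\epsilon$, which is independent of $k$. Choose $\epsilon\le1$ so that $c\mu/\ln^8\mu>(d+1)^a$, and apply (4). The converse is Theorem 1 (i). ■

For $d=1$, the vertex test is exact and has size $N$. Thus polynomial size and bounded conservatism are compatible precisely in the multi-affine case.

## IV. EXAMPLES

Let $d=2$. Table I lists the factor $\sec^k(\pi/m)$ guaranteed by a Chebyshev grid with $m$ points per axis.

TABLE I
CONSERVATISM GUARANTEED BY THE GRID TEST FOR $d=2$

| $m$ | $k=4$ | $k=16$ | $k=64$ |
|---|---|---|---|
| 4 | 4.00 | 256 | $4.3\times10^9$ |
| 8 | 1.37 | 3.55 | 159 |
| 16 | 1.08 | 1.36 | 3.46 |

Along the diagonals, multiplying $k$ by four is offset by doubling $m$. Corollary 1 shows that, as $k\to\infty$, no LMI of size $m^k$ improves the exponent in this square-root law. The constants in our lower bound are too weak to be informative at the sizes in the table.

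As a second example, consider sets $S_1,\dots,S_p\subset\{1,\dots,k\}^2$, each with at most one element in each row, and the polynomial
$$f(\theta)=\sum_{l=1}^p\ \prod_{(i,a)\in S_l}(k\theta_i-a)^2\ \in\mathcal P_{k,2}.$$
It has a zero in $\Omega$ exactly when one element can be chosen from each row so that every $S_l$ is met. Under the Exponential Time Hypothesis, this hitting set problem cannot be solved in time $2^{o(k\ln k)}$ times a polynomial in its input length [19]. The coefficients of $f$ are computable in time $2^{O(k)}p^{O(1)}$. Under that hypothesis, exact positivity on $\mathcal P_{k,2}$ therefore cannot be decided in time $N^{o(\ln\ln N)}$. Corollary 1 gives the same scale for LMI tests, with no complexity hypothesis and at any constant conservatism.

## V. CONCLUSIONS

For polynomials of degree at most $d\ge2$ in each of $k$ indeterminates, and for conservatism $2\le\kappa\le e^k$, the minimal size of an LMI positivity test is $(d\sqrt{k/\ln\kappa})^k$, up to polylogarithmic factors in the base. Gridding and the PDSV test both attain this size in that sense, so no choice of multipliers or slack variables gives more than such a factor in the worst case. The result does not exclude larger savings for structured subclasses of polynomials or in the nearly exact regime $\kappa\to1$. Whether the logarithmic gap in (4) can be closed is not settled here.
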